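# Sharp Limits of Line-Probing Stepsize Rules for Nonnegative Sparsity-Constrained Optimization without Restricted Smoothness

Claude

*Autonomous unpublished manuscript*

We study gradient projection onto the nonnegative $s$-sparse vectors when the objective is continuously differentiable and restricted strongly convex with a known modulus, with no further smoothness. A rule for choosing nonnegative stepsizes may inspect the objective and its gradient on a bounded number of entire lines per iteration. We ask which rates such a rule can guarantee for the iterates when their limit is a stationary point with $s$ nonzero entries. For $s\ge3$, a rate $O(r_k)$ with $r_k\to0$ can be guaranteed if and only if $\liminf\sqrt{k}\,r_k>0$, and rules with Armijo-type sufficient decrease guarantee no rate at all. For $s\le2$, a descent rule guarantees R-linear convergence. The lower bounds also hold for unconstrained gradient descent in three variables.

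## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C:=S\cap R^n_+,\tag{1}$$

where $S=\{x\in R^n:\|x\|_0\le s\}$, $1\le s<n$, and $f$ is continuously differentiable. Its basic solution method is the gradient projection iteration

$$x^{k+1}\in P_C\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad\alpha_k\ge0.\tag{2}$$

Beck and Eldar [1] analyzed this iteration on $S$ for Lipschitz gradients. For (1), Pan, Zhou, Xiu, and Qi [2] proved linear convergence to a limit with $s$ nonzero entries, assuming restricted strong convexity and restricted strong smoothness. Li, Sun, and Qu [3] proposed to dispense with the smoothness assumption by computing $\alpha_k$ from the gradient along the whole projection arc. They state that stationarity of accumulation points and linear convergence are retained. Olikier and Waldspurger [4] proved stationarity of accumulation points for backtracking without a Lipschitz gradient. Chen, Kelley, and Wang [5, 6] gave polynomial complexity bounds for strongly convex problems with Hölder gradients.

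The known lower bounds do not decide what a rule as well informed as that of [3] can achieve. The classical $\Omega(1/k)$ bound for nonsmooth strongly convex minimization needs a dimension that grows with $k$, since cutting-plane methods converge linearly in fixed dimension [7, 8]. For Lipschitz gradients, Ma and Chen [9] and Jeong and Hong [10] proved lower bounds for predetermined stepsizes, and Divilkovskiy [11] showed that adaptive stepsizes beat the best predetermined ones. The low-dimensional counterexamples of Asl and Overton [12] and Bolte and Pauwels [13] concern particular line searches and objectives that are not strongly convex.

Motivated by [3], we consider all rules that may inspect $f$ and $\nabla f$ on a bounded number of lines per iteration. We assume restricted strong convexity with a known modulus, and we measure the convergence of the iterates to a stationary point with $s$ nonzero entries. We prove the following.

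1. For $s\ge3$, a rate $O(r_k)$ with $r_k\to0$ can be guaranteed exactly when $\liminf\sqrt{k}\,r_k>0$. The lower bound holds in fixed dimension, even when the constant in $O(\cdot)$ may depend on $f$. In particular, no such rule delivers the linear convergence stated in [3].
2. For $s\ge3$, every such rule with Armijo-type sufficient decrease can be arbitrarily slow.
3. For $s\le2$, a descent rule guarantees R-linear convergence. Thus the threshold $s=3$ is exact.

The lower bound is the main contribution. It uses two familiar ideas: a V-shaped valley, as in [12], and the hiding of information in nested regions, as in [7]. The additional ingredient is a valley whose outer walls undo the progress made by long steps.

Section 2 contains definitions and elementary lemmas. Section 3 gives the construction, the lower bound, and the two algorithms. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

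We write $I_1(x)$ for the support of $x$ and $M_s(x)$ for its $s$th largest entry. For an index set $\Gamma$, $R^\Gamma$ is the subspace of vectors supported in $\Gamma$, and $g_\Gamma$ is the orthogonal projection of $g$ onto it. The set of points of $C$ nearest to $w$ is $P_C(w)$. A *null sequence* is a sequence of positive numbers tending to zero.

### 2.2. Definitions

**Definition 1.** The class $\mathcal F$ consists of the continuously differentiable functions $f:R^n\to R$ such that $f-\frac12\|\cdot\|^2$ is convex on $R^\Gamma$ whenever $|\Gamma|\le s$.

Any known modulus reduces to $1$ by scaling. Our hard functions are strongly convex on all of $R^n$, so all the results also hold for the $2s$-restricted strongly convex class of [2, 3].

**Definition 2** (see [2])**.** A point $x\in C$ is *$\alpha$-stationary* if $x\in P_C(x-\alpha\nabla f(x))$ for some $\alpha>0$.

**Definition 3.** A *probe* is a point or a line in $R^n$. Its *answer* is the restriction of $f$ and $\nabla f$ to it. A *probing rule* makes at most $q$ successive probes in each iteration, for some constant $q$, beginning with the point $x^k$. It then selects $\alpha_k$ and $x^{k+1}$ satisfying (2). Each choice is an arbitrary function of $x^0$, the optimal value of (1), and all previous answers.

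**Definition 4.** A rule *guarantees* a null sequence $(r_k)$ if, for every $f\in\mathcal F$ and $x^0\in C$, its iterates converge to an $\alpha$-stationary point $x^*$, and $\|x^k-x^*\|=O(r_k)$ whenever $\|x^*\|_0=s$. The constant may depend on $f$ and $x^0$.

**Definition 5.** A run of (2) has *sufficient decrease* if, for some $\sigma>0$ and all large $k$,

$$\alpha_k\big(f(x^k)-f(x^{k+1})\big)\ge\sigma\|x^{k+1}-x^k\|^2.\tag{3}$$

### 2.3. Lemmas

**Lemma 1** (see [2])**.** *The points of $P_C(w)$ are obtained by replacing the negative entries of $w$ by zero, keeping $s$ largest entries of the result, and setting the others to zero.*

Hence the projection arc $\bigcup_{\alpha\ge0}P_C(x-\alpha\nabla f(x))$ lies on at most $2^n$ lines. Probing rules therefore include exact and backtracking searches along the arc and the stepsize $1/(3L_k)$ of [3]. They also include predetermined, Barzilai–Borwein, and Polyak stepsizes.

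**Lemma 2.** *Let $f\in\mathcal F$, $x\in C$, $g=\nabla f(x)$, and $\Gamma=I_1(x)$.*

*(1) If $y\in P_C(x-\alpha g)$ and $x'\in C$, then*

$$\|y-x\|^2+2\alpha\langle g,y-x\rangle\le\|x'-x\|^2+2\alpha\langle g,x'-x\rangle.\tag{4}$$

*(2) If $\|x\|_0=s$ and $0\le\alpha\le\bar\alpha(x):=M_s(x)/(3+3\|g\|)$, then $P_C(x-\alpha g)=\{x-\alpha g_\Gamma\}$.*

*(3) The point $x$ is $\alpha$-stationary if and only if $g_\Gamma=0$ and, in case $\|x\|_0<s$, also $g\ge0$. There are finitely many such points.*

*Proof.* Part (1) follows by expanding $\|y-x+\alpha g\|^2\le\|x'-x+\alpha g\|^2$. In part (2), the entries of $x-\alpha g$ are at least $2M_s(x)/3$ on $\Gamma$ and at most $M_s(x)/3$ elsewhere, so Lemma 1 applies. The characterization in (3) follows from Lemma 1 and part (2). It shows that a stationary point with support $\Gamma$ is the unique minimizer of $f$ on $R^\Gamma$. □

By (4) with $x'=x$, the Armijo condition $f(x^{k+1})\le f(x^k)+2\sigma\langle\nabla f(x^k),x^{k+1}-x^k\rangle$ implies (3).

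We also need the standard regularized maximum. Fix an even convex $C^\infty$ function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$, and put

$$\operatorname{max}_\eta(a,b)=\frac{a+b}2+\frac\eta2\,\psi\Big(\frac{a-b}\eta\Big),\qquad\eta>0.$$

**Lemma 3.** *We have $\operatorname{max}_\eta(a,b)\ge\max(a,b)$, with equality if $|a-b|\ge\eta$. The two partial derivatives of $\operatorname{max}_\eta$ are nonnegative and sum to one. If $h$ and $\tilde h$ are $1$-strongly convex, so is $\operatorname{max}_\eta(h,\tilde h)$.*

*Proof.* Convexity gives $\psi(t)\ge|t|$ and $|\psi'|\le1$, which proves the first two statements. For the last, note that $\operatorname{max}_\eta$ is convex and nondecreasing in each argument. Subtracting $\frac12\|\cdot\|^2$ from both arguments subtracts it from the value. □

## 3. Main Results

We first construct a random function $F$ of $v=(y,z)\in R^2\times R$. It is assembled from nested valleys parallel to the $z$-axis. The wall slopes $G_i$ tend to zero, which makes the limit differentiable. Each valley is displaced at random inside the previous one, and at rare levels $\ell_j$ the minimizer is also shifted along the axis.

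The construction uses decreasing slopes $G_i$, radii $\rho_i$, and the numbers

$$\eta_i=(G_i-G_{i+1})\rho_i/4.$$

Let $\Xi_i$ be the vertex set of a regular $2^{i+2}$-gon inscribed in the unit circle. Call $\rho_{i+1}$ *admissible* if $0<\rho_{i+1}\le\eta_i/8$ and no line meets three of the closed discs of radius $\rho_{i+1}$ centered at the points of $(\eta_i/8)\Xi_i$. Every sufficiently small radius is admissible, since no three vertices are collinear.

Fix a $C^\infty$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le3$, $0\le\chi'\le1$, and $|\chi''|\le1$.

**Construction 1.** Let a null sequence $(r_k)$ be given. Put $\gamma_j=2^{-j-1}$, $m_1=0$, $G_0=1/2$, $\rho_0=1/4$, $w_0=1$, and $\delta_0=1/2$. Carry out the deterministic Steps 1–3 for $j=1,2,\dots$, and then Steps 4 and 5.

*Step 1.* Put $R_j=\min\{\rho_{m_j}/2,\ w_{j-1}/4,\ \gamma_j^3\}$. Choose an integer $k_j\ge j$ with $jr_k\le R_j$ for all $k\ge k_j$, and set $\ell_j=m_j+k_j^2$. Let $G_i$ decrease in equal steps from $G_{m_j}=2\gamma_j$ to $G_{\ell_j}=5\gamma_j/3$. Choose admissible $\rho_i$ for $m_j<i<\ell_j$.

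*Step 2.* Choose an integer $K_j\ge k_j$ and set

$$\rho_{\ell_j}=\frac{\gamma_j}{32K_j},\qquad w_j=\frac{\gamma_j}{100\sqrt{K_j}},\qquad\delta_j=\gamma_jw_j.\tag{5}$$

Take $K_j$ so large that $\rho_{\ell_j}$ is admissible and $\delta_j\le\gamma_{j-1}\delta_{j-1}/100$. If $\liminf\sqrt k\,r_k=0$, require also $\sqrt{K_j}\,r_{K_j}\le\gamma_j^4$.

*Step 3.* Choose an integer $N_j>K_j$ with $r_{N_j}\le\gamma_j\delta_j$, and set $m_{j+1}=\ell_j+N_j^2$. Let $G_i$ decrease in equal steps from $G_{\ell_j+1}=4\gamma_j/3$ to $G_{m_{j+1}}=\gamma_j$. Choose admissible $\rho_i$ for $\ell_j<i\le m_{j+1}$.

*Step 4.* Draw all $\xi_i\in\Xi_i$ and $\omega_j\in\{-1,1\}$ uniformly and independently. Put

$$c_0=0,\quad c_{i+1}=c_i+\frac{\eta_i}8\xi_i,\qquad a_1=0,\quad a_{j+1}=a_j+\omega_j\delta_j.$$

Let $\beta_0(z)=z^2$ and $\beta_{i+1}=\beta_i+2\eta_i+b_i$, where $b_i=0$ except that

$$b_{\ell_j}(z)=-2\omega_j\delta_jw_j\,\chi\big((z-a_j)/w_j\big).\tag{6}$$

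*Step 5.* Define

$$h_i(y,z)=\tfrac12\|y-c_i\|^2+G_i\|y-c_i\|+\beta_i(z),$$

$$F_0=h_0,\qquad F_{i+1}=\operatorname{max}_{\eta_i}(F_i,h_{i+1}),\qquad F=\lim_{i\to\infty}F_i.$$

Write $c=\lim c_i$, $a=\lim a_j$, $v^*=(c,a)$, and $T_i=\{(y,z):\|y-c_i\|\le\rho_i\}$. The choices above give, for $i,j\ge0$,

$$\eta_i\le\frac{\rho_i}8,\qquad|b_i|\le\frac{\eta_i}2,\qquad w_{j+1}\le\frac{w_j}2,\qquad|a-a_{j+1}|\le\frac{\gamma_j\delta_j}{50}\le\frac{w_j}4.\tag{7}$$

For the second inequality, note that $|b_{\ell_j}|\le6\gamma_j^3/(10^4K_j)$ and $\eta_{\ell_j}=\gamma_j^2/(384K_j)$.

**Lemma 4.** *For every outcome of Construction 1, the following hold.*

*(1) The tubes $T_i$ are nested, and $F=F_i$ outside $T_i$.*

*(2) The function $F$ is $1$-strongly convex and continuously differentiable on $R^3$. It is $C^\infty$ off the line $A=\{c\}\times R$.*

*(3) Its minimizer is $v^*$, and $F(v^*)$ does not depend on the outcome.*

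*(4) Put $D_j=\{v:\|v-v^*\|\le R_j\}\setminus T_{m_{j+1}}$ and $u=\omega_j(z-a_j)$. On $D_j$,*

$$\gamma_j/2\le\|\nabla_yF\|\le1,\qquad2(u-\delta_j)\le\omega_j\partial_zF\le2u,\tag{8}$$

*and $\omega_j\partial_zF=2u$ on $D_j\setminus T_{\ell_j}$.*

*Proof.* (1) Put $t=\|y-c_i\|/\rho_i$ and $d=\eta_i/8$. Then $h_{i+1}-h_i=\eta_i(2-4t)+e$, where

$$|e|\le d\rho_it+d^2/2+G_{i+1}d+\eta_i/2\le\eta_i(t+5)/8.$$

Consequently,

$$h_{i+1}-h_i<-\eta_i\ \text{ if }t\ge1,\qquad h_{i+1}-h_i>\eta_i\ \text{ if }t\le1/16.\tag{9}$$

On $T_{i+1}$ we have $\|y-c_i\|\le\eta_i/4$, so $t\le1/32$. Thus $T_{i+1}$ lies in the interior of $T_i$, and $\bigcap T_i=A$.

By Lemma 3, $F_i\ge h_i$ everywhere. The first inequality in (9) therefore gives $F_{i+1}=F_i$ outside $T_i$, which proves (1). The second gives, by induction, $F_i=h_i$ on a neighborhood of $T_i$.

(2) We have $\beta_i''\ge2-2\sum_{j\ge1}\gamma_j=1$. Hence all $h_i$ and $F_i$ are $1$-strongly convex. The sequence $F_i$ is nondecreasing and is eventually constant at each point off $A$. Every point of $A$ is the midpoint of two points off $A$. It follows that $F$ is finite and $1$-strongly convex, and therefore continuous.

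Outside $T_0$, $F=h_0$ is smooth. Near a point of $T_i\setminus T_{i+1}$, we have $F=\operatorname{max}_{\eta_i}(h_i,h_{i+1})$, and this equals $h_{i+1}$ locally if $t\le1/16$. So $F$ is smooth there too. Its gradient is a convex combination of $\nabla h_i$ and $\nabla h_{i+1}$, and $\nabla h_i$ occurs only if $t>1/16$.

When $t>1/16$, we have $\|c_{i+1}-c_i\|<\|y-c_i\|/4$, so the angle between $y-c_i$ and $y-c_{i+1}$ is less than $\pi/3$. The vector $\nabla_yh_l$ has direction $y-c_l$ and length $G_l+\|y-c_l\|$. Taking components along $y-c_{i+1}$ for the lower bound, we obtain on $T_i\setminus T_{i+1}$ that

$$G_{i+1}/2\le\|\nabla_yF\|\le G_i+2\rho_i,\qquad\partial_zF\text{ lies between }\beta_i'(z)\text{ and }\beta_{i+1}'(z).\tag{10}$$

Since $\sum\eta_i$ and $\sum\delta_j$ converge, $\beta_i$ and $\beta_i'$ converge uniformly to a $C^1$ function $\beta$ and its derivative. By (10), $\nabla F$ extends to a continuous field $V$ on $R^3$, with $V(c,z)=(0,\beta'(z))$. The identity

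$$F(v')-F(v)=\int_0^1\langle V(v+\lambda(v'-v)),v'-v\rangle\,d\lambda$$

holds for segments missing $A$, and hence for all segments by continuity. Thus $F$ is $C^1$ and $\nabla F=V$.

(3) We claim that

$$\beta_{m_j}(z)=(z-a_j)^2+2\sum_{i<m_j}\eta_i-\sum_{1\le l<j}\delta_l^2\qquad\text{for }|z-a_j|\le w_{j-1}/2.\tag{11}$$

This is clear for $j=1$. For $|z-a_j|\le w_j$, formula (6) gives

$$(z-a_j)^2+b_{\ell_j}(z)=(z-a_{j+1})^2-\delta_j^2.$$

This interval lies in the one in (11), and it contains the interval $|z-a_{j+1}|\le w_j/2$. The claim follows by induction.

Hence $\beta'(a)=\lim\beta_{m_j}'(a_j)=0$, so $\nabla F(v^*)=0$. Moreover,

$$F(v^*)=\lim h_i(v^*)=\beta(a)=2\sum_{i\ge0}\eta_i-\sum_{j\ge1}\delta_j^2,$$

which is deterministic.

(4) We have $\|c-c_{m_j}\|\le\rho_{m_j}/32$ and $|a-a_j|\le w_{j-1}/4$. So a point of $D_j$ satisfies $|z-a_j|\le w_{j-1}/2$ and lies in $T_i\setminus T_{i+1}$ for some $m_j\le i<m_{j+1}$. By (6) and (11), $\omega_j\beta_l'(z)$ equals $2u$ for $m_j\le l\le\ell_j$, and it lies in $[2u-2\delta_j,2u]$ for $\ell_j<l\le m_{j+1}$. Now apply (10), noting that $i+1\le\ell_j$ outside $T_{\ell_j}$. □

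For $3\le s<n$, put $v(x)=(x_1-1,x_2-1,x_3-1)$ and

$$f(x)=F(v(x))+\frac12\sum_{i=4}^s(x_i-1)^2+\frac12\sum_{i>s}x_i^2.\tag{12}$$

This function is $C^1$ and $1$-strongly convex. Since $\|c\|,|a|\le1/4$, its minimizer $x^*$ lies in $C$, has support $\{1,\dots,s\}$, and satisfies $M_s(x^*)\ge3/4$.

The point $x^*$ is the only $\alpha$-stationary point. Indeed, Lemma 2(3) forces a stationary point to vanish in the coordinates $i>s$. In either case of that lemma, the point then satisfies the optimality conditions for minimizing $f$ over $R^n_+$.

For a run on (12), write $v(x^k)=v^k=(y^k,z^k)$.

**Lemma 5.** *Fix a probing rule and $x^0\in C$. Almost surely, both of the following hold.*

*(1) For all large $j$, $v^k\notin T_{m_{j+1}}$ for every $k\le N_j$.*

*(2) For infinitely many $j$, $\omega_j(z^{k_j}-a_j)\le0$.*

*Proof.* Let $\mathcal A_i$ be the finite $\sigma$-algebra generated by $\xi_0,\dots,\xi_{i-1}$ and the $\omega_j$ with $\ell_j<i$. It determines $F_i$ and $T_i$. Number the probes consecutively. Let $\tau_i$ be the number of the first probe whose image under $v$ meets $T_i$, with $\tau_i=\infty$ if there is none. The sequence $\tau_i$ is nondecreasing.

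The optimal value is deterministic, and $F=F_i$ on the open complement of $T_i$. Therefore two outcomes in the same atom of $\mathcal A_i$ produce the same run up to and including the choice of probe $\tau_i$. In particular, $\tau_i$ and that probe are determined by $\mathcal A_i$.

The image of that probe in the $y$-plane is a point or a line. By admissibility, it meets at most two of the $2^{i+2}$ equally likely cross-sections of $T_{i+1}$. Hence

$$\Pr(\tau_{i+1}=\tau_i<\infty)\le2^{-i-1}.$$

By the Borel–Cantelli lemma, almost surely $\tau_i\ge i/2$ for all large $i$. Since $m_{j+1}\ge N_j^2$ and $\ell_j\ge k_j^2$, almost surely

$$\tau_{m_{j+1}}>q(N_j+1)\quad\text{and}\quad\tau_{\ell_j}>q(k_j+1)\qquad\text{for all large }j.\tag{13}$$

The point $x^k$ is among the first $q(k+1)$ probes. This proves (1).

The event $B_j=\{\tau_{\ell_j}>q(k_j+1)\}$ belongs to $\mathcal A_{\ell_j}$. On $B_j$, the number $z^{k_j}-a_j$ is determined by $\mathcal A_{\ell_j}$, whereas $\omega_j$ is independent of $\mathcal A_{\ell_j}$. Thus the event

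$$E_j=B_j\cap\{\omega_j(z^{k_j}-a_j)>0\}$$

belongs to $\mathcal A_{\ell_{j+1}}$ and satisfies $\Pr(E_j\mid\mathcal A_{\ell_j})\le1/2$. It follows that $\Pr(\bigcap_{j\ge J}E_j)=0$ for every $J$. Together with (13), this proves (2). □

The next lemma holds for arbitrary nonnegative stepsizes. Its potential accounts for the fact that a long step advances along the valley only by climbing a wall, from which the gradient steps lead back.

**Lemma 6.** *Suppose that $v^k\in D_j$ for $k_j\le k\le N_j$, that $v^{k+1}=v^k-\alpha_k\nabla F(v^k)$ with $\alpha_k\ge0$ for $k_j\le k<N_j$, and that $\omega_j(z^{k_j}-a_j)\le0$. Then:*

*(1) $|z^{K_j}-a|\ge\gamma_j\delta_j/25$.*

*(2) If $\sum_{k_j\le k<N_j}\alpha_k\le1/4$, then $|z^{N_j}-a|\ge\delta_j/4$.*

*Proof.* Write $\gamma=\gamma_j$, $\delta=\delta_j$, and $\rho=\rho_{\ell_j}$. By (8), $\alpha_k\gamma/2\le\|y^{k+1}-y^k\|\le2\gamma^3$, so $\alpha_k\le1/4$. Define

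$$e_k=\omega_j(a_{j+1}-z^k),\qquad t_k=\|y^k-c\|,\qquad W_k=e_k+\delta t_k.$$

Thus $e_k=\delta-\omega_j(z^k-a_j)$, and $W_{k_j}\ge e_{k_j}\ge\delta$. We distinguish two cases.

*Case 1.* Suppose that $v^k\notin T_{\ell_j}$. Lemma 4(4) gives

$$e_{k+1}=(1-2\alpha_k)e_k+2\alpha_k\delta,\qquad t_{k+1}\ge t_k-\alpha_k.$$

Hence $W_{k+1}\ge(1-2\alpha_k)W_k+2\alpha_k(\delta/2)$.

*Case 2.* Suppose that $v^k\in T_{\ell_j}$. Then $t_k\le2\rho$, and (8) gives

$$e_{k+1}\ge(1-2\alpha_k)e_k,\qquad t_{k+1}\ge\alpha_k\gamma/2-t_k\ge\alpha_k\gamma/2+t_k-4\rho.$$

Hence $W_{k+1}\ge(1-2\alpha_k)W_k+2\alpha_k(\gamma\delta/4)-4\delta\rho$.

In both cases,

$$W_{k+1}\ge\min\{W_k,\gamma\delta/4\}-4\delta\rho.\tag{14}$$

By (5), $W_{K_j}\ge\gamma\delta/4-4\delta\rho K_j=\gamma\delta/8$. Since $t_{K_j}\le\gamma^3\le\gamma/16$, we get $e_{K_j}\ge\gamma\delta/16$. Now (7) gives $|z^{K_j}-a|\ge\gamma\delta(1/16-1/50)$, which proves (1).

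Both cases also give $e_{k+1}\ge(1-2\alpha_k)e_k$. Under the hypothesis of (2), this yields $e_{N_j}\ge\delta(1-2\sum\alpha_k)\ge\delta/2$. Applying (7) again proves (2). □

**Theorem 1.** *Let $3\le s<n$, and let $(r_k)$ be a null sequence. Every outcome $f$ of (12) is continuously differentiable and $1$-strongly convex. Its minimizer $x^*$ is its only $\alpha$-stationary point, and $\|x^*\|_0=s$. For every probing rule and every $x^0\in C$, it is almost surely true that*

$$\limsup_{k\to\infty}\frac{\|x^k-x^*\|}{r_k}=\infty\tag{15}$$

*whenever at least one of the following conditions holds:*

*(1) $\liminf\sqrt k\,r_k=0$;*

*(2) the run has sufficient decrease.*

*Proof.* The properties of $f$ were established after (12). Fix an outcome satisfying Lemma 5, and suppose that $\|x^k-x^*\|\le Br_k$ for some $B$ and all $k$.

For $j\ge B$ and $k\ge k_j$, Step 1 gives $\|x^k-x^*\|\le R_j\le1/64$. The first three entries of these iterates are positive, so Lemma 1 gives $v^{k+1}=v^k-\alpha_k\nabla F(v^k)$. By Lemma 5, the hypotheses of Lemma 6 hold for infinitely many $j$. We consider only these $j$.

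(1) Lemma 6(1) and Step 2 give

$$B\ge\frac{\gamma_j\delta_j}{25\,r_{K_j}}=\frac{\gamma_j^3}{2500\sqrt{K_j}\,r_{K_j}}\ge\frac1{2500\gamma_j}.$$

This is impossible for large $j$.

(2) For large $j$ and $k_j\le k<N_j$, inequalities (3) and (8) give

$$f(x^k)-f(x^{k+1})\ge\sigma\alpha_k\gamma_j^2/4.$$

This also holds when $\alpha_k=0$, since then $x^{k+1}=x^k$. As $\nabla f(x^k)\to0$, convexity gives, for large $j$,

$$f(x^{k_j})-f(x^*)\le\|\nabla f(x^{k_j})\|R_j\le\gamma_j^3.$$

Therefore $\sum_{k_j\le k<N_j}\alpha_k\le4\gamma_j/\sigma\le1/4$ for large $j$. Lemma 6(2) and Step 3 now give $B\ge\delta_j/(4r_{N_j})\ge1/(4\gamma_j)$, again a contradiction. □

**Remark 1.** The same proof applies to unconstrained gradient descent on $F$ in $R^3$. The distribution of $f$ does not depend on the rule, so Fubini's theorem extends the result to measurable randomized probing rules. A rule may also spend its probes on a cutting-plane method [8] and locate $x^*$ with exponentially small error. Theorem 1 shows that it still cannot steer the iterates there at that rate.

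**Remark 2.** Consider the algorithm of [3] with its parameter $\theta=1$, its largest stepsize, and no stopping test. Thus $\alpha_k=1/(3L_k)$, where $L_k$ is the supremum of $\|\nabla f(x)-\nabla f(x^k)\|/\|x-x^k\|$ over the points $x\ne x^k$ of the projection arc, and $1/\infty=0$.

On (12), the assumption $L_k<\infty$ of [3] holds almost surely. Indeed, $f$ is smooth near every iterate by Lemmas 4(2) and 5(1), and $\nabla f$ grows at most linearly. Convexity and (4) give

$$f(x^{k+1})-f(x^k)\le\langle\nabla f(x^{k+1}),x^{k+1}-x^k\rangle\le\Big(L_k-\frac1{2\alpha_k}\Big)\|x^{k+1}-x^k\|^2.$$

So (3) holds with $\sigma=1/6$, and the iterates are bounded. Theorems 1 and 3 of [3] would then give linear convergence to $x^*$, contrary to (15) with $r_k=1/(k+1)$. These two theorems therefore cannot both hold as stated. Their proofs use a positive lower bound on the stepsizes, which does not follow from $L_k<\infty$.

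We now show that Theorem 1 is sharp. The following algorithm first identifies a support and then uses the classical stepsizes of order $1/k$; see, for example, [14].

**Algorithm 1.**

*Step 1.* Put $\Gamma=I_1(x^k)$. If $|\Gamma|=s$ and $\|(\nabla f(x^k))_\Gamma\|\le M_s(x^k)/4$, fix $\hat x=x^k$ and $\varrho=M_s(\hat x)/4$, let $\phi$ be the restriction of $f$ to $R^\Gamma$, and go to Step 3.

*Step 2.* Choose $(\alpha_k,x^{k+1})$ to minimize $f(y)+\|y-x^k\|^2$ over the compact set of pairs $(\alpha,y)$ with $\alpha\in[0,1]$ and $y\in P_C(x^k-\alpha\nabla f(x^k))$. Increase $k$ and return to Step 1.

*Step 3.* In all remaining iterations, use

$$\alpha_k=\min\Big\{\frac1{k+2},\ \bar\alpha(x^k),\ \frac{\varrho^2}{1+\|\nabla\phi(x^k)\|^2}\Big\}.$$

By Lemma 1, this is a probing rule.

**Lemma 7.** *Let $f\in\mathcal F$ and $x^0\in C$.*

*(1) If Step 3 is never reached, the iterates converge to an $\alpha$-stationary point with fewer than $s$ nonzero entries.*

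*(2) Otherwise, the minimizer $x^*$ of $\phi$ is $\alpha$-stationary. The ball $U=\{x\in R^\Gamma:\|x-x^*\|\le\varrho\}$ contains $\{\phi\le\phi(\hat x)\}$, and all its points lie in $C$ and have support $\Gamma$. On $U$, $\bar\alpha\ge\underline\alpha$ for some $\underline\alpha\in(0,1)$.*

*Proof.* (1) We have $f(x^{k+1})+\|x^{k+1}-x^k\|^2\le f(x^k)$, and $f$ is coercive on $C$. Hence the iterates are bounded, their values converge, and $\|x^{k+1}-x^k\|\to0$.

Let $\bar x$ be an accumulation point and $g=\nabla f(\bar x)$. The graph of $P_C$ is closed. Passing to the limit in Step 2 therefore gives, for each $\alpha\in(0,1]$, a point $y_\alpha\in P_C(\bar x-\alpha g)$ with

$$f(y_\alpha)+\|y_\alpha-\bar x\|^2\ge f(\bar x).\tag{16}$$

Suppose that $\bar x$ is not $\alpha$-stationary. By Lemma 2(3), there is a signed coordinate vector $d$ with $b=-\langle g,d\rangle>0$ and $\bar x+td\in C$ for small $t\ge0$. For small $\alpha$, apply (4) with $x'=\bar x+\alpha bd$ and with $x'=\bar x$. This gives

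$$\langle g,y_\alpha-\bar x\rangle\le-\alpha b^2/2,\qquad\|y_\alpha-\bar x\|\le2\alpha\|g\|.$$

The left side of (16) is then at most $f(\bar x)-\alpha b^2/2+o(\alpha)$, a contradiction.

Thus all accumulation points are stationary, and there are finitely many of them. Since the steps tend to zero, the sequence converges. If the limit had $s$ nonzero entries, the test in Step 1 would eventually succeed.

(2) Strong convexity gives

$$\tfrac12\|x-x^*\|^2\le\phi(x)-\phi(x^*)\le\tfrac12\|\nabla\phi(x)\|^2.\tag{17}$$

Since $\|\nabla\phi(\hat x)\|\le\varrho$, it follows that $\{\phi\le\phi(\hat x)\}\subset U$. Each point of $U$ is within $2\varrho$ of $\hat x$, so its entries on $\Gamma$ are at least $2\varrho$. The remaining statements follow from Lemma 2 and compactness. □

**Theorem 2.** *For every $1\le s<n$, $f\in\mathcal F$, and $x^0\in C$, Algorithm 1 converges to an $\alpha$-stationary point $x^*$. If $\|x^*\|_0=s$, then $\|x^k-x^*\|=o(k^{-1/2})$.*

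*For $3\le s<n$, a null sequence $(r_k)$ is guaranteed by some probing rule if and only if $\liminf\sqrt k\,r_k>0$. For these $s$, a probing rule whose runs all have sufficient decrease guarantees no null sequence.*

*Proof.* By Lemma 7, we may assume that Step 3 is reached. Put $d_k=\|x^k-x^*\|^2$. If $x^k\in U$, Lemma 2(2) and strong convexity give

$$d_{k+1}\le(1-2\alpha_k)d_k+\alpha_k^2\|\nabla\phi(x^k)\|^2\le\varrho^2.$$

Thus the iterates remain in $U$, and $\alpha_k=1/(k+2)$ for all large $k$. For these $k$,

$$(k+1)(k+2)d_{k+1}\le k(k+1)d_k+\|\nabla\phi(x^k)\|^2.$$

Summation gives $d_k=O(1/k)$. Hence $\nabla\phi(x^k)\to0$, and summing again gives $d_k=o(1/k)$. The negative statements follow from Theorem 1. □

It remains to treat $s\le2$. We use the area argument of cutting-plane methods [7, 8]. The difficulty is that only gradient steps are available for producing cuts. For quadratics in two variables, Yuan [15] gave a stepsize with finite termination. The rule below needs only a continuous gradient.

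We work in $R^\Gamma$ with $\phi$ and $x^*$ as in Lemma 7(2). For $p\ne x^*$, put $d(p)=-\nabla\phi(p)/\|\nabla\phi(p)\|$, and let $p^+$ minimize $\phi$ on the ray from $p$ in direction $d(p)$. Convexity gives

$$\mathcal L(p):=\{\phi\le\phi(p)\}\subset H(p):=\{x:\langle d(p),x-p\rangle\ge0\}.$$

Let $s=2$. Denote by $H_+(p)$ and $H_-(p)$ the closed half-planes to the left and right of the directed line through $p$ with direction $d(p)$. If $p^+\ne x^*$, then $d(p^+)\perp d(p)$, so $H(p^+)$ is one of $H_\pm(p)$.

Let $Q$ be a compact convex set of positive area, and let $\nu$ be normalized area on $Q$. Call $p$ *good* if $\nu(H(p))\le35/36$, or if both $\nu(H_+(p))$ and $\nu(H_-(p))$ are at most $35/36$. For a good point with $p^+\ne x^*$,

$$\nu\big(H(p)\cap H(p^+)\big)\le35/36.\tag{18}$$

**Lemma 8.** *Let $s=2$ and $\mathcal L(x)\subset Q$. If $x$, $x^+$, and $x^{++}$ all differ from $x^*$, then the path $[x,x^+]\cup[x^+,x^{++}]$ contains a good point.*

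*Proof.* Suppose not. The function $\phi$ decreases along the path, so the path avoids $x^*$, and $\nu(H_+(p))$ is continuous on it. This function takes no value in $[1/36,35/36]$. After a reflection if necessary, it exceeds $35/36$ on the whole path. Hence the quadrant $Z(p)=H(p)\cap H_+(p)$ satisfies

$$\nu(Z(p))>17/18\quad\text{at every point of the path}.\tag{19}$$

Since $H(x^+)$ and $H(x^{++})$ have measure greater than $1/2$, we have $H(x^+)=H_+(x)$ and $H(x^{++})=H_+(x^+)$. In suitable orthonormal coordinates, therefore,

$$x=(0,0),\qquad x^+=(t_1,0),\qquad x^{++}=(t_1,t_2),\qquad t_1,t_2>0,$$

and $Z(x)\cap Z(x^{++})=[0,t_1]\times[0,t_2]$. By (19), $t_1t_2>\frac89\operatorname{area}(Q)$.

The right triangle with vertices $x,x^+,x^{++}$ lies in $Q$. Let $p$ be the midpoint of a longest leg. We claim that every quadrant with vertex $p$ omits an area of at least $t_1t_2/16$ from this triangle.

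By symmetry, it suffices to check this for $t_1\ge t_2$ and $p=(t_1/2,0)$. Consider the two subtriangles with vertices

$$p,\ (0,0),\ (t_1/4,t_2/4)\qquad\text{and}\qquad p,\ (t_1,0),\ (t_1,t_2/2).$$

Their areas are $t_1t_2/16$ and $t_1t_2/8$, and each has angle at most $\pi/4$ at $p$. An interior point of one and an interior point of the other subtend an obtuse angle at $p$. A quadrant with vertex $p$ thus misses one of the two interiors, which proves the claim.

It follows that $1-\nu(Z(p))>\frac1{16}\cdot\frac89=\frac1{18}$, contradicting (19). □

**Algorithm 2** ($s\le2$)**.** Run Algorithm 1 until the test in its Step 1 succeeds. Let $Q$ be the ball in $R^\Gamma$ of radius $2\varrho$ about $\hat x$, and repeat the following cycle. Each move is one iteration.

*Step 1.* Let $x$ be the current point. If $[x,x^+]$ contains a good point $p$, move to it. Otherwise move to $x^+$, and then to a good point $p\in[x^+,x^{++}]$.

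*Step 2.* Move to $p^+$ and replace $Q$ by $Q\cap H(p)\cap H(p^+)$.

Two provisions override these steps.

(a) If the gradient ray from the current point contains $x^*$, the requested move is to $x^*$. At $x^*$, all further stepsizes are zero.

(b) If a requested move needs a stepsize larger than $\bar\alpha(x^k)$, use $\bar\alpha(x^k)$ instead and begin a new cycle with the same $Q$. The interrupted cycle is called *truncated*.

When $s=1$, provision (a) always applies. In each iteration, a probe of the line through $x^k$ in direction $d(x^k)$ reveals the minimizer on that line, its good points, and whether it contains $x^*$. Thus Algorithm 2 is a probing rule.

**Theorem 3.** *Let $s\le2$, $s<n$, $f\in\mathcal F$, and $x^0\in C$. Algorithm 2 has nonincreasing objective values and converges to an $\alpha$-stationary point $x^*$. If $\|x^*\|_0=s$, then $\|x^k-x^*\|=O(\lambda^k)$ for some $\lambda\in(0,1)$ depending on $f$ and $x^0$.*

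*Proof.* By Lemma 7, we need only consider the cycles, and we may assume that $x^*$ is never reached. Every move goes from a point $x$ to a point of $[x,x^+]$. Hence $\phi$ does not increase, and the iterates stay in $U$. By Lemma 2(2), each move is a step of (2). The inclusion $\mathcal L(x^k)\subset Q$ is preserved, so Lemma 8 shows that Step 1 is well defined. A cycle has at most three iterations.

Put $\Delta(x)=\phi(x)-\phi(x^*)$. A truncated move from $x$ to $y\in[x,x^+]$ satisfies $\langle\nabla\phi(y),x-y\rangle\ge0$. Strong convexity and (17) give

$$\phi(x)-\phi(y)\ge\tfrac12\underline\alpha^2\|\nabla\phi(x)\|^2\ge\underline\alpha^2\Delta(x).$$

Thus a truncated cycle multiplies $\Delta$ by at most $1-\underline\alpha^2$. By (18), every other cycle multiplies the area of $Q$ by at most $35/36$.

Let $x$ be the iterate after $N$ cycles, and put $t=\Delta(x)/\Delta(\hat x)$. By convexity,

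$$x^*+t\big(\mathcal L(\hat x)-x^*\big)\subset\mathcal L(x)\subset Q.$$

At least $N/2$ of the cycles are of the same kind. Therefore

$$t\le(1-\underline\alpha^2)^{N/2}\qquad\text{or}\qquad t^2\le\frac{4\pi\varrho^2}{\operatorname{area}\mathcal L(\hat x)}\Big(\frac{35}{36}\Big)^{N/2}.$$

For $s=1$, every cycle is truncated and the first bound applies. In all cases $\Delta(x^k)$ decreases geometrically, and (17) completes the proof. □

## 4. Conclusions

We have determined how far probing stepsize rules can compensate for the absence of restricted strong smoothness, for a known convexity modulus and a limit with $s$ nonzero entries. For $s\le2$, they can secure R-linear convergence. For $s\ge3$, the best rate they can guarantee is $k^{-1/2}$, and under the sufficient decrease condition (3) they can guarantee none.

The lower bound concerns the iterates along a subsequence, and the hard function depends on the proposed rate. It makes no claim about the best iterate, about averages, or about stepsizes chosen with complete knowledge of $f$. We also leave open the optimal rate under a prescribed Hölder modulus for the gradient.

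## References

[1] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," *SIAM Journal on Optimization*, vol. 23, no. 3, pp. 1480–1509, 2013.

[2] L. Pan, S. Zhou, N. Xiu, and H.-D. Qi, "A convergent iterative hard thresholding for nonnegative sparsity optimization," *Pacific Journal of Optimization*, vol. 13, pp. 325–353, 2017.

[3] Y. Li, J. Sun, and B. Qu, "A gradient projection algorithm with a new stepsize for nonnegative sparsity-constrained optimization," *Mathematical Problems in Engineering*, vol. 2020, Article ID 6489190, 2020.

[4] G. Olikier and I. Waldspurger, "Projected gradient descent accumulates at Bouligand stationary points," *SIAM Journal on Optimization*, vol. 35, 2025.

[5] X. Chen, C. T. Kelley, and L. Wang, "A new complexity result for strongly convex optimization with locally α-Hölder continuous gradients," 2025, arXiv:2505.03506.

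[6] X. Chen, C. T. Kelley, and L. Wang, "Complexity of projected gradient methods for strongly convex optimization with Hölder continuous gradient terms," 2026, arXiv:2602.07961.

[7] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] S. Bubeck, "Convex optimization: algorithms and complexity," *Foundations and Trends in Machine Learning*, vol. 8, 2015, arXiv:1405.4980.

[9] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," 2026, arXiv:2608.10418.

[10] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," 2026, arXiv:2611.30100.

[11] M. Divilkovskiy, "Adaptive gradient descent breaks the silver rate," 2026, arXiv:2612.38130.

[12] A. Asl and M. L. Overton, "Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions," 2017, arXiv:1711.08517.

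[13] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," 2020, arXiv:2001.07999.

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, pp. 1574–1609, 2009.

[15] Y.-X. Yuan, "A new stepsize for the steepest descent method," *Journal of Computational Mathematics*, vol. 24, no. 2, pp. 149–156, 2006.
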